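\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage[top=1in,bottom=1in,left=1in,right=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\aN}{\underline{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\mon}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Interpolating polynomials as deep neural networks:\\ exact representation needs more neurons than approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counting parameters shows that a feedforward network with few inputs needs about $\sqrt{2n}$ neurons to realize an $n$-dimensional space of functions. We prove that, for multilinear and for univariate polynomials, this count gives the cost of approximation but underestimates the cost of exact representation. For every polynomial activation of degree at least two, and whatever the depth, a generic multilinear polynomial with $n=2^d$ coefficients requires $(3/2-o(1))\sqrt n$ neurons, although $(\sqrt2+o(1))\sqrt n$ neurons approximate it to arbitrary accuracy. In one variable we determine the order of the excess: polynomials with $n$ coefficients require $\sqrt{2n}+\Theta(\sqrt n/\log n)$ neurons, while approximation takes $\sqrt{2n}+O(n^{1/3}\log n)$. For product neurons, the same methods show that the nonscalar complexity of a generic polynomial of degree $n$ is $\sqrt n+\Theta(\sqrt n/\log n)$ and exceeds its approximative complexity. This improves both the lower and the upper bound proved by Paterson and Stockmeyer in 1973.
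\end{abstract}

\section{Introduction}

The first general lower bounds for evaluating polynomials, found by Motzkin and Belaga in the 1950s, came from counting parameters: a scheme that produces every polynomial with $n$ coefficients must contain $n$ adjustable constants \citep[see][]{burgisser1997}. \citet{paterson1973} applied this principle when linear combinations are free, as they essentially are for a matrix argument. They showed that about $\sqrt n$ multiplications are necessary and that about $\sqrt{2n}$ are sufficient. The same square root governs the memory capacity of a feedforward neural network (FNN). \citet{madden2024deep} counted parameters to show that about $\sqrt{2n}$ neurons are needed to fit $n$ generic points with real labels, and proved that twice as many suffice if the activation is analytic and non-polynomial at some point. In both subjects it is natural to ask whether the number of parameters is the only obstruction.

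We answer this question for polynomial activations, which Madden's sufficient condition excludes, and for piecewise quadratic ones such as the squared ReLU and hard-swish. With these activations, a network can be asked to fit a data set, to approximate the polynomial that interpolates the data, or to equal that polynomial. The parameter count turns out to be asymptotically sharp for the first two tasks. The third meets a further obstruction.

Let $\Q=\Q(d,\kappa)$ be the space of polynomials in $d$ variables with degree less than $\kappa$ in each variable. Its dimension is $n=\kappa^d$, and its members are the interpolants of data on a $\kappa\times\cdots\times\kappa$ grid. We allow each neuron to read all earlier neurons, so that the depth and the pattern of connections are unrestricted. We obtain the following numbers of neurons for realizing all of $\Q$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
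\begin{tabular}{llll}
\hline
polynomials & activation & to arbitrary accuracy & exactly\\
\hline
multilinear ($\kappa=2$) & any polynomial of degree $\ge2$ & $\sqrt{2n}+O(n^{1/3}\log n)$ & $\ge\frac32\sqrt n-O(\log n)$\\
univariate ($d=1$) & any polynomial of degree $\ge2$ & $\sqrt{2n}+O(n^{1/3}\log n)$ & $\sqrt{2n}+\Theta(\sqrt n/\log n)$\\
univariate ($d=1$) & product $z_1z_2$ & $\sqrt{n}+O(n^{3/8}\log n)$ & $\sqrt{n}+\Theta(\sqrt n/\log n)$\\
\hline
\end{tabular}
\end{center}
The lower bounds in the last column are our main contribution. They hold for generic polynomials, and they allow intermediate results of arbitrarily high degree that cancel in the output.

\subsection{Results}

Consider networks with $m$ neurons and any number of inputs and outputs. In Theorem~\ref{thm:general}, we show that the outputs of degree less than $\kappa$ in each variable form a set whose dimension falls short of the number of parameters by $\Omega(m^2/\log\kappa)$, once $m$ exceeds a constant multiple of $\log\kappa$. In Theorem~\ref{thm:multilinear}, we show that the shortfall for multilinear outputs is at least $(m-1)^2/18$. Both rest on two facts. A family of networks that uses nearly all of its weights freely must produce many polynomials with widely separated degrees (Lemmas~\ref{lma:extend} and~\ref{lma:available}). Because multiplication is commutative, about half of the later weights on such polynomials are then of no use for outputs of low degree (Lemma~\ref{lma:half}).

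In Theorem~\ref{thm:exact}, we construct exact representations in one variable, which show that the factor $1/\log\kappa$ cannot be improved. In Theorems~\ref{thm:approx} and~\ref{thm:approxproduct}, we construct approximations that meet the parameter count up to a polynomially small relative error. The table is assembled in Theorem~\ref{thm:main}. For comparison, Theorem~\ref{thm:interpolate} shows that merely fitting the data costs no more than approximation.

\subsection{Related work}

Networks with $O(\sqrt n)$ neurons that fit $n$ points were constructed by \citet{huang2003} for the sigmoid and by \citet{yun2019} for the ReLU. \citet{madden2024deep} treated analytic non-polynomial activations, using the Jacobian method of \citet{madden2024memory}. These networks are layered, whereas our constructions use skip connections. \citet{li2019} represent polynomials exactly with rectified power units. \citet{rolnick2018} approximate polynomials to arbitrary accuracy with a fixed number of smooth neurons, and we use the same Taylor expansion device to simulate a square. The dimension of the set of \emph{all} outputs of a polynomial network has been studied by \citet{kileel2019}, \citet{finkel2024}, and \citet{usevich2025}. We need the dimension of its intersection with a space of low degree, which behaves differently.

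The closest results are those on nonscalar complexity. To our knowledge, the bounds $\sqrt n-O(1)$ and $\sqrt{2n}+O(\log n)$ of \citet{paterson1973} are still the best published asymptotic bounds for a generic polynomial of degree $n$. \citet{alonso2026} and \citet{ibanez2026} save one and two products over the simpler $2\sqrt n$ scheme used in practice. \citet{jarlebring2025} show that the polynomials computable with $m$ products form a set of dimension $m^2$. They investigate, for small $m$, the largest degree all of whose polynomials belong to this set or to its closure. By Theorem~\ref{thm:main}, that degree is $m^2-\Theta(m^2/\log m)$ for the set and $m^2-O(m^{7/4}\log m)$ for the closure. In many variables, \citet{lovett2011} gives upper bounds close to the square root of the number of coefficients, and \citet{sergeev2022} determines the order of growth for fixed total degree, which exceeds that square root when the degree is odd.

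Our constructions borrow three classical ideas. They refine the baby-step giant-step method of \citet{paterson1973} so that almost every neuron is both a baby step and a giant step; for Boolean functions, \citet{nechiporuk1962} had already attained the corresponding counting bound asymptotically. They fix coefficients from the top down, as in rational preprocessing \citep{rabin1972,ahle2026}. Finally, they save operations by passing to a limit, which is the idea behind border rank \citep{bini1979} and approximative complexity \citep{burgisser2004}.

\subsection{Organization}

Section~\ref{sec:prelims} collects notation and standard facts, and Section~\ref{sec:model} defines the model. Section~\ref{sec:lower} proves the lower bounds. Sections~\ref{sec:exact} and~\ref{sec:approx} give the exact and the approximate constructions. Section~\ref{sec:main} converts these results into numbers of neurons.

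\section{Preliminaries}
\label{sec:prelims}

For integers $a$ and $b$, we write $[a,b)$ for the set of integers $i$ with $a\le i<b$. The vector of ones is $\one$. Constants in $O$, $\Omega$, and $\Theta$ depend only on the degree of the activation, and terms written with $\Omega$ or $\Theta$ are positive.

We order $\Z^d$ lexicographically. The \emph{leading exponent} of a nonzero polynomial is the largest exponent vector that occurs in it. Leading exponents add under multiplication. The \emph{exponents of} a finite-dimensional space $V$ of polynomials are the leading exponents of its nonzero members. There are exactly $\dim V$ of them.

Varieties are complex, and ``closed'' refers to the Zariski topology. A property is \emph{generic} if it holds outside a proper closed subset. A \emph{cone} is a nonempty closed subset of a vector space that is invariant under scalar multiplication. We use the following standard facts \citep{mumford1976,harris1992}.
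\begin{itemize}
\item[(G1)] The image of a morphism is constructible, and the Zariski and Euclidean closures of a constructible set agree. If $X$ is projective, then the projection $X\times X'\to X'$ maps closed sets to closed sets.
\item[(G2)] For a dominant morphism $Z\to Z'$ of irreducible varieties, every nonempty fiber has dimension at least $\dim Z-\dim Z'$, and the differential has rank $\dim Z'$ on a nonempty open set of smooth points.
\item[(G3)] An irreducible closed subset of a vector space that has codimension $c$ and contains $0$ meets every linear subspace $E$ in a set of codimension at most $c$ in $E$. The same holds for any cone of codimension $c$, since its components contain $0$.
\item[(G4)] If a closed subset of a vector bundle meets each fiber in a cone, then the base points at which this cone has dimension at least $j$ form a closed set.
\end{itemize}

\section{The FNN model}
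\label{sec:model}

Unless stated otherwise, the activation $\sigma$ is either a polynomial in one variable of degree $r\ge2$, in which case we put $q=1$, or the product $\sigma(z_1,z_2)=z_1z_2$, in which case we put $q=r=2$. Rescaling $\sigma$ changes nothing below, so we assume that its leading form $\sigma_0$ is $z^r$ or $z_1z_2$.

Let $h_{-d},\ldots,h_0$ be $1,x_1,\ldots,x_d$. A network with $m$ neurons and $d'$ outputs computes
\begin{align*}
    h_k=\sigma(A_k),\qquad A_k\in V_{k-1}^q,\qquad V_k=\spn(h_{-d},\ldots,h_k),\qquad k=1,\ldots,m,
\end{align*}
and returns an element of $V_m^{d'}$. Powers of spaces are Cartesian powers, and only hidden neurons are counted. The weights $\theta$ are the coefficients that express the $A_k$ and the output in terms of the $h_j$. There are
\begin{align}
\label{eq:count}
    P(m)=q\sum_{k=1}^m(k+d)+d'(m+d+1)
\end{align}
of them. We write $F(\theta)$ for the output, so $F$ is a polynomial map. A layered FNN is obtained by setting some weights to zero.

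Let $\kappa\ge2$, $d'=1$, and $n=\kappa^d$, and take the weights and coefficients to be real. Define $N_\sigma(d,\kappa)$ as the least $m$ such that every $f\in\Q$ is the output of a network with $m$ neurons. Define $\aN_\sigma(d,\kappa)$ as the least $m$ such that every $f\in\Q$ is a uniform limit of such outputs on the unit cube. For the product activation, these are the maximal nonscalar complexity and the maximal approximative nonscalar complexity on $\Q$, without divisions.

\begin{lemma}
\label{lma:count}
We have $N_\sigma(d,\kappa)\ge\aN_\sigma(d,\kappa)\ge\sqrt{2n/q}-O(d)$.
\end{lemma}
\begin{proof}
Outputs have degree at most $r^m$, so uniform convergence is convergence of coefficients. The closure of the image of $F$ has dimension at most $P(m)$. If it contains $\Q$, then $P(m)\ge n$.
\end{proof}

The auxiliary parts of our constructions only need the following crude bounds.

\begin{lemma}
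\label{lma:basic}
Multiplying two polynomials that have already been computed costs $O(1)$ neurons. A univariate monomial $x^e$ costs $O(\log(e+2))$ neurons. If $d=1$ or $\kappa=2$, then every member of $\Q$ costs $O(\sqrt n)$ neurons.
\end{lemma}
\begin{proof}
For $q=1$, the $(r-2)$th finite difference of $\sigma$ is quadratic. So a square costs at most $r-1$ neurons, and a product is a difference of two squares. Monomials are obtained by repeated squaring. In the last claim, there are two lists of $O(\sqrt n)$ monomials, computable with one product per monomial, whose pairwise products include all monomials of $\Q$. Write $f$ as a sum over the first list with coefficients in the span of the second.
\end{proof}

\section{Outputs of low degree}
\label{sec:lower}

In this section the weights and coefficients are complex, and $d,d'\ge1$ and $\kappa\ge2$ are arbitrary. Let $\Net_m$ be the set of outputs of networks with $m$ neurons. We bound from below the \emph{defect}
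\begin{align*}
    \delta=\delta(m)=P(m)-\dim\big(\Net_m\cap\Q^{d'}\big)\ge0.
\end{align*}

Here is the plan. If $\delta$ is small, then the weights that give outputs in $\Q^{d'}$ form a variety of small codimension, so a typical neuron is subject to few constraints. We do not know these constraints. However, a cone of codimension $c$ in a space of polynomials can avoid at most $c$ leading exponents. This lets us steer the network, one neuron at a time, to a limit in which many exponents lie in a sparse lattice. We then return to a nearby network of the family and show that its Jacobian forces $\delta$ to be large.

Choose an irreducible component $Z$ of $F^{-1}(\Q^{d'})$ with $\dim F(Z)=P(m)-\delta$. Suppose that $h_{-d},\ldots,h_m$ are linearly dependent at every point of $Z$. Then some neuron can always be deleted, so $F(Z)\subset\Net_{m-1}$, and Eq.~\eqref{eq:count} gives $\delta(m)\ge\delta(m-1)+m$. The bounds in Theorems~\ref{thm:multilinear} and~\ref{thm:general} vanish for $m=1$ and grow by at most $m$ from $m-1$ to $m$. By induction on $m$, we may therefore assume that the $h_j$ are independent at some point of $Z$.

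By (G2), there is then a nonempty open set $Z^\circ\subset Z$ such that, for each $\theta\in Z^\circ$, the $h_j$ are independent and
\begin{align}
\label{eq:tangent}
    DF(\theta)\text{ maps some subspace }R_\theta\subset\C^{P(m)}\text{ of codimension $\delta$ injectively into }\Q^{d'}.
\end{align}
Let $Z_k$ be the closure of the projection of $Z$ to the weights of the first $k$ neurons. The number of constraints on neuron $k$ is
\begin{align*}
    c_k=q(k+d)-(\dim Z_k-\dim Z_{k-1})\ge0.
\end{align*}
Since the codimension of $Z_m$ is at most that of $Z$, we have
\begin{align}
\label{eq:budget}
    c_1+\cdots+c_m\le\delta.
\end{align}
Finally, let $X_k$ be the closure of $\{V_k(\theta)\mid\theta\in Z^\circ\}$ in the Grassmannian of $(k+d+1)$-dimensional spaces of polynomials of total degree at most $r^m$. It is a projective variety.

\begin{lemma}
\label{lma:half}
Let $g\ge\kappa$ be an integer and let $t\le m$. If some $V\in X_t$ has $w\ge1$ exponents in $g\Z^d$, then $\delta\ge(m-t)(w-1)/2$.
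\end{lemma}
\begin{proof}
Call polynomials $p_1,\ldots,p_w$ \emph{free} if the map $(f_i)\mapsto\sum_if_ip_i$ is injective on $\Q^w$. Polynomials with distinct leading exponents $a_i\in g\Z^d$ are free, because the leading exponents of the nonzero terms $f_ip_i$ lie in the disjoint boxes $a_i+[0,\kappa)^d$. Freeness survives small perturbations. By (G1), there is thus a $\theta\in Z^\circ$ such that $V_t(\theta)$ contains free polynomials $p_1,\ldots,p_w$. Let $W$ be their span.

Let $G_k\in\C[x]^{d'}$ be the derivative, at $\theta$, of the output with respect to the first argument of neuron $k$. By the chain rule, $DF(\theta)$ sends the perturbation of this argument by $p\in V_{k-1}$ to $G_kp$. The perturbations of the first arguments of neurons $t+1,\ldots,m$ by members of $W$ form a subspace of $\C^{P(m)}$ of dimension $(m-t)w$. Intersecting it with $R_\theta$ and applying Eq.~\eqref{eq:tangent}, we get a subspace
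\begin{align*}
    T\subset\Q^{d'}\cap\sum_{k>t}G_kW\qquad\text{with}\qquad\dim T\ge(m-t)w-\delta.
\end{align*}
By freeness, applied in each output coordinate, the sum $Tp_1+\cdots+Tp_w$ is direct. It also lies in the span of the $G_kp_ip_j$ with $k>t$ and $i\le j$. Hence
\begin{align*}
    w\big((m-t)w-\delta\big)\le(m-t)\frac{w(w+1)}2,
\end{align*}
which rearranges to the claim.
\end{proof}

Next we show that the freedom left to the neurons persists at every limit space.

\begin{lemma}
\label{lma:extend}
Let $0\le k<l\le m$ and $c=c_{k+1}+\cdots+c_l$. For $V\in X_k$, let $C(V)$ be the set of $(A_{k+1},\ldots,A_l)\in(V^q)^{l-k}$ such that some member of $X_l$ contains $V$ and all of the $\sigma_0(A_j)$. Then $C(V)$ is a cone of codimension at most $c$. In particular, $V$ lies in a member of $X_l$.
\end{lemma}
\begin{proof}
Since $X_l$ is projective, the pairs $(V,A)$ with $A\in C(V)$ form a closed subset of a vector bundle over $X_k$. This subset contains $(V_k(\theta),0)$ for all $\theta\in Z^\circ$, hence $(V,0)$ for all $V\in X_k$. As $\sigma_0$ is homogeneous, each $C(V)$ is a cone. By (G4), it suffices to bound the codimension when $V=V_k(\theta)$ with $\theta\in Z^\circ$.

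Freeze the first $k$ neurons at $\theta$. Give each neuron $j\in\{k+1,\ldots,l\}$ an extra parameter $\tau_j$, and let it compute
\begin{align*}
    h_j=\tau_j^r\,\sigma(A_j/\tau_j).
\end{align*}
This is a polynomial in $(A_j,\tau_j)$. It equals $\sigma(A_j)$ at $\tau_j=1$ and $\sigma_0(A_j)$ at $\tau_j=0$. Let $C'$ be the set of values of $\tau$ and of the weights of these neurons for which $V,h_{k+1},\ldots,h_l$ lie in a common member of $X_l$. It is closed by (G1).

The condition that $h_{-d},\ldots,h_l$ lie in a member of $X_l$ is closed and holds on a dense subset of $Z_l$, so it holds on all of $Z_l$. The slice $\tau=\one$ of $C'$ therefore contains a nonempty fiber of $Z_l\to Z_k$. By (G2), this slice has codimension at most $c$ in the space of weights of neurons $k+1,\ldots,l$.

Now let $\lambda_{k+1},\ldots,\lambda_l$ be nonzero scalars, and put $\lambda_i=1$ for $i\le k$. Multiply $\tau_j$ by $\lambda_j$, and multiply each weight from $h_i$ into neuron $j$ by $\lambda_j\lambda_i^{-r}$. By induction on $j$, this multiplies $h_j$ by $\lambda_j^r$, so it preserves $C'$. All slices of $C'$ with nonzero $\tau_j$ are thus isomorphic, and $C'$ has codimension at most $c$. The group of rescalings is connected, so it preserves each component of $C'$. With $\lambda_j=\epsilon^{(r+1)^j}$ for $j>k$, every coordinate is multiplied by a positive power of $\epsilon$. Hence every component contains $0$.

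Consider the linear subspace on which $\tau$ and all weights among neurons $k+1,\ldots,l$ vanish. Since $h_{-d},\ldots,h_k$ is a basis of $V$, this subspace is $(V^q)^{l-k}$, and it meets $C'$ in $C(V)$. Now apply (G3).
\end{proof}

In the setting of Lemma~\ref{lma:extend}, call a vector \emph{available} if it is an exponent of some member of $X_l$ that contains $V$.

\begin{lemma}
\label{lma:available}
Let $k,l,c,V$ be as in Lemma~\ref{lma:extend}, and let $a_1<\cdots<a_w$ be exponents of $V$.
\begin{itemize}
\item[(a)] The vector $ra_i$ is available for all but at most $c$ indices $i\le w$.
\item[(b)] If $l-k=r$, then $(r-1)a_i+a_{i+1}$ is available for all but at most $c$ indices $i<w$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose $p_i\in V$ with leading exponent $a_i$, and put $W_i=\spn(p_1,\ldots,p_i)$ and $W_0=0$. Every member of $W_i\setminus W_{i-1}$ has leading exponent $a_i$.

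(a) For $U\in W_w$, set $A_{k+1}=U$ if $q=1$ and $A_{k+1}=(U,U)$ if $q=2$, and set the other $A_j$ to zero. By Lemma~\ref{lma:extend} and (G3), the $U$ for which this tuple belongs to $C(V)$ form a cone $S$ of codimension at most $c$ in $W_w$. By (G3) again, $i-\dim(S\cap W_i)$ is nondecreasing in $i$ and lies between $0$ and $c$. So for all but at most $c$ indices $i$, we have $\dim(S\cap W_i)>\dim(S\cap W_{i-1})$. Then $S$ contains some $U\in W_i\setminus W_{i-1}$, and $U^r$ has leading exponent $ra_i$.

(b) Let $U,U'\in W_w$. If $q=2$, set $A_{k+1}=(U,U')$ and $A_{k+2}=0$. If $q=1$, set $A_{k+j}=U+\zeta^jU'$ for $1\le j\le r$, where $\zeta$ is a primitive $r$th root of unity, and note that
\begin{align*}
    \sum_{j=1}^r\zeta^{-j}(U+\zeta^jU')^r=r^2U^{r-1}U'.
\end{align*}
In both cases the map $(U,U')\mapsto A$ is linear and injective. We obtain a cone $S\subset W_w\times W_w$ of codimension at most $c$ such that, for each $(U,U')\in S$, some member of $X_l$ contains $V$ and $U^{r-1}U'$.

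Put $\chi(i,j)=i+j-\dim(S\cap(W_i\times W_j))$. By (G3), $\chi$ is nondecreasing in each variable and lies between $0$ and $c$. So $\chi(i,i+1)=\chi(i-1,i)$ for all but at most $c$ indices $1\le i<w$. For such an $i$, monotonicity shows that $\chi(i-1,i+1)$ and $\chi(i,i)$ have this same value. Thus $S\cap(W_i\times W_{i+1})$ has larger dimension than both $S\cap(W_{i-1}\times W_{i+1})$ and $S\cap(W_i\times W_i)$, and it contains a pair $(U,U')$ outside their union. The leading exponent of $U^{r-1}U'$ is $(r-1)a_i+a_{i+1}$.
\end{proof}

When $\kappa\le r$, one application of the activation already separates exponents far enough. This covers multilinear outputs for every activation.

\begin{theorem}
\label{thm:multilinear}
If $\kappa\le r$, then $\delta(m)\ge(m-1)^2/18$ for all $m\ge1$.
\end{theorem}
\begin{proof}
We choose a chain $V^{(0)}\subset\cdots\subset V^{(m)}$ with $V^{(k)}\in X_k$. Let $w_k$ and $s_k$ be the numbers of exponents of $V^{(k)}$ inside and outside $r\Z^d$. Then $w_0=1$ and $s_0=d$, and each step adds exactly one exponent.

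Apply Lemma~\ref{lma:available}(a) to the single neuron $k$ and all exponents of $V^{(k-1)}$. At least $w_{k-1}+s_{k-1}-c_k$ vectors of $r\Z^d$ are available. If $c_k<s_{k-1}$, then one of them is not yet an exponent, and we choose $V^{(k)}$ to acquire it, so that $s_k=s_{k-1}$. Otherwise, we choose any $V^{(k)}\in X_k$ containing $V^{(k-1)}$.

Let $j=s_m-d$. Every step at which $s_k$ increases has $c_k\ge s_{k-1}$, so Eq.~\eqref{eq:budget} gives $\delta\ge1+2+\cdots+j\ge j^2/2$. If $j\ge m-1$, we are done. Otherwise put $t=\lceil(m+j)/2\rceil$. Since $w_t\ge t+1-j$, Lemma~\ref{lma:half} gives
\begin{align*}
    2\delta\ge(m-t)(t-j)\ge\frac{(m-1-j)^2}4.
\end{align*}
Hence $m-1=j+(m-1-j)\le3\sqrt{2\delta}$.
\end{proof}

For larger $\kappa$, we must take powers repeatedly. Each round loses some exponents, and we use Lemma~\ref{lma:available}(b) to replace them.

\begin{theorem}
\label{thm:general}
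Let $\rho=\lceil\log_r\kappa\rceil$. Then, for all $m\ge1$,
\begin{align*}
    \delta(m)\ge9\rho\left\lfloor\frac m{36r\rho}\right\rfloor^2.
\end{align*}
\end{theorem}
\begin{proof}
Put $c=\lfloor m/(36r\rho)\rfloor$, and suppose that $c\ge1$ and $\delta<9\rho c^2$. Put $w=3c+1$ and $t=w+18r\rho c$, so that $t\le m/18+m/2\le2m/3$. Divide neurons $w+1,\ldots,t$ into $18\rho c$ consecutive blocks of $r$ neurons. Call a block \emph{good} if its numbers $c_k$ sum to at most $c$. By Eq.~\eqref{eq:budget}, at least $9\rho c$ blocks are good.

Start with any $V\in X_w$. Pass through the blocks in order, each time replacing $V$ by a member of $X_l$ that contains it, where $l$ is the last neuron of the block. No exponent is ever lost. At a block that is not good, the choice is arbitrary.

Suppose that the current space has exponents $a_1<\cdots<a_w$ in $g\Z^d$, as it does initially with $g=1$. The $6c+1$ vectors
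\begin{align*}
    ra_1<(r-1)a_1+a_2<ra_2<\cdots<(r-1)a_{w-1}+a_w<ra_w
\end{align*}
lie in $g\Z^d$. By Lemma~\ref{lma:available}, at least $4c+1$ of them are available at each good block. Always choosing one that we have not chosen before, we collect $4c+1$ of them in $4c+1$ good blocks. Now apply Lemma~\ref{lma:available}(a) to the collected exponents. At each later good block, at least $3c+1$ of their multiples by $r$ are available. After $3c+1$ more good blocks, we therefore have $w$ exponents in $rg\Z^d$.

This round uses $7c+2\le9c$ good blocks, so we can complete $\rho$ rounds. We end with a member of $X_t$ that has $w$ exponents in $r^\rho\Z^d$. Since $r^\rho\ge\kappa$, Lemma~\ref{lma:half} gives $\delta\ge mc/2\ge18r\rho c^2$, a contradiction.
\end{proof}

\section{Exact representation in one variable}
\label{sec:exact}

Let $d=d'=1$. Theorem~\ref{thm:general} suggests using $L=\Theta(\log n)$ layers of equal width, with degrees that grow geometrically and no connections inside a layer. This gives up a fraction $1/L$ of the weights. We show that almost all the others can be made to control distinct coefficients of the output.

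A neuron will produce a monic polynomial of degree $(r-1)a+b$, which enters the output multiplied by $x^e$. Its weight on an earlier monic polynomial $R$ will control the coefficient of degree $e+(r-1)a+\deg R$. We call $e+(r-1)a$ a \emph{port}. A product neuron has the second port $e+b$. The next lemma makes the degrees in a layer consecutive and the ports almost evenly spaced, using few auxiliary monomials.

\begin{lemma}
\label{lma:layout}
Let $s$ be a positive multiple of $2r(r-1)$. Let $w,M,\beta$ be positive multiples of $s^3$ with $M\ge w/2$ and $\beta\ge rsM$, and let $\pi\ge\beta+2w$ be an integer. Then there are nonnegative integers $a_k,b_k,e_k$, for $k\in[0,w)$, with the following properties.
\begin{itemize}
\item[(a)] We have $(r-1)a_k+b_k=\beta+k$, $\ a_k>b_k\ge\beta/r-sM$, and $e_k\le\pi+qwM$.
\item[(b)] Each of the three sequences takes at most $w/s$ values, and $e_k$ depends only on $\lfloor k/s\rfloor$.
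\item[(c)] The $qw$ ports can be listed as $p_0,\ldots,p_{qw-1}$ so that $0\le\pi+iM-p_i\le s^3$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $k=v+sv_1+s^2v_2+s^3v_3$ with $v,v_1,v_2\in[0,s)$. Put $g=\lfloor k/s\rfloor$ and $a^*=(\beta+M)/r$, and define
\begin{align*}
    a_k&=a^*+\big(vM+s^2v_2+s^3v_3/2\big)/(r-1),\\
    b_k&=a^*-(v+1)M+v+sv_1+s^3v_3/2,\\
    e_k&=\pi+\big(qsg+(q-1)s\big)M-(r-1)a^*-s^3v_3/2-s^3.
\end{align*}
These are integers, and $(r-1)a_k+b_k=\beta+k$. We have $b_k\ge a^*-sM\ge\beta/r-sM\ge0$, and $b_k<a^*-M+w/2\le a_k$. Part (b) holds because $a_k$, $b_k$, and $e_k$ do not depend on $v_1$, $v_2$, and $v$ respectively. The ports are
\begin{align*}
    e_k+(r-1)a_k&=\pi+\big(qsg+(q-1)s+v\big)M-(s^3-s^2v_2),\\
    e_k+b_k&=\pi+(2sg+s-1-v)M-(s^3-v-sv_1)\qquad\text{if }q=2,
\end{align*}
which gives (c). Since $0\le(r-1)a_k\le\beta+w$, part (c) implies $0\le e_k\le\pi+qwM$.
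\end{proof}

\begin{theorem}
\label{thm:exact}
Every univariate polynomial $f$ of degree less than $n$ is the output of a network with $\sqrt{2n/q}+O(\sqrt n/\log n)$ neurons.
\end{theorem}
\begin{proof}
Assume that $n$ is large. Let $L=\lfloor\epsilon_0\log n\rfloor$ and $\Lambda=\mathrm{lcm}(1,\ldots,L)$. By Chebyshev's estimate $\log\Lambda=O(L)$, we can fix $\epsilon_0>0$ so that $(4r)^L\Lambda\le n^{1/4}$. Let $s=\Theta(\log^2n)$ be a multiple of $2r(r-1)$, and let $w_0$ be the least multiple of $s^3$ with $Lw_0\ge\sqrt{2n/q}$. For $0\le\ell\le L$, put
\begin{align*}
    w=w_0+s^3,\qquad H=s\Lambda w_0,\qquad M_\ell=\ell w_0,\qquad\beta_\ell=\ell w_0+(4r)^\ell H,\qquad\Delta=\beta_L+2w.
\end{align*}
Then $\Delta=O(n^{3/4}\log n)$. Set $\pi_L=\Delta$ and $\pi_{\ell-1}=\pi_\ell+qwM_\ell$, so that $\pi_0\ge q(Lw_0)^2/2\ge n$. For $\ell\ge1$, we have
\begin{align}
\label{eq:growth}
    \beta_\ell/r-sM_\ell\ge3(4r)^{\ell-1}H>\beta_{\ell-1}+w.
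\end{align}

Layer $\ell$ will produce monic polynomials $Q_{\ell,k}$ of degree $\beta_\ell+k$, for $k\in[0,w)$. Layer $0$ consists of the monomials of these degrees. For $\ell\ge1$, apply Lemma~\ref{lma:layout} with $(M,\beta,\pi)=(M_\ell,\beta_\ell,\pi_\ell)$ and set
\begin{align*}
    Q_{\ell,k}=\begin{cases}
    \big(\sigma(x^{a_k}+x^{b_k}+U_k)-\sigma(x^{a_k})\big)/r&\text{if }q=1,\\
    (x^{a_k}+U_k')(x^{b_k}+U_k)&\text{if }q=2,
    \end{cases}
    \qquad\quad S_\ell=\sum_{k=0}^{w-1}x^{e_k}Q_{\ell,k},
\end{align*}
where $U_k$ and $U_k'$ are linear combinations of the $Q_{j,k'}$ with $j<\ell$. By Eq.~\eqref{eq:growth}, their degrees are less than $b_k$.

If $q=1$ and $A,R$ are monic with $\deg R<\deg A$, then Taylor's formula shows that $\sigma(A+\xi R)-\sigma(A)$ equals $r\xi x^{(r-1)\deg A+\deg R}$ plus terms of lower degree. Two facts follow, and both are immediate for $q=2$. First, whatever $U_k$ and $U_k'$ are, $Q_{\ell,k}$ is monic of degree $\beta_\ell+k$, and so
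\begin{align}
\label{eq:degree}
    \deg S_\ell<\pi_{\ell-1}+\Delta.
\end{align}
Second, let $R=Q_{j,k'}$ with $j<\ell$. Adding $\xi R$ to $U_k$ or to $U_k'$ changes $S_\ell$ by $\xi x^{p+\deg R}$ plus terms of lower degree, where $p$ is the port $e_k+(r-1)a_k$ or $e_k+b_k$ respectively.

Every $z\in I_\ell=[\pi_\ell+\Delta,\pi_{\ell-1})$ has this form $p+\deg R$. Indeed, $\beta_j\equiv jw_0\pmod{M_\ell}$, so we can write
\begin{align*}
    z=\pi_\ell+iM_\ell+\beta_j+u\qquad\text{with }i\in\Z,\quad j\in[0,\ell),\quad u\in[0,w_0).
\end{align*}
The bounds on $z$ force $i\in[0,qw)$, and then $z-p_i\in\beta_j+[0,w)$ by Lemma~\ref{lma:layout}(c). Going through $I_\ell$ in decreasing order, we can thus set each coefficient of $S_\ell$ to any value without disturbing the higher ones.

Do this for $\ell=1,\ldots,L$ in turn, so that $f-S_1-\cdots-S_\ell$ has no terms with degree in $I_\ell$. By Eq.~\eqref{eq:degree}, later layers do not affect these degrees. The remainder $f-S_1-\cdots-S_L$ is supported on $[0,2\Delta)$ and the intervals $[\pi_\ell,\pi_\ell+\Delta)$ with $\ell<L$. By Lemma~\ref{lma:basic}, it costs $O(L\sqrt\Delta)=o(\sqrt n/\log n)$ neurons.

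Layer $0$ costs $O(w)$ neurons. Each other layer has $w$ main neurons. By Lemma~\ref{lma:layout}(b), its auxiliary monomials, the values $\sigma(x^{a_k})$, and the multiplications by the distinct $x^{e_k}$ cost $O((w/s)\log n)=O(w/\log n)$ more. Since $Lw\le\sqrt{2n/q}+2Ls^3$ and $w=O(\sqrt n/\log n)$, the theorem follows.
\end{proof}

\section{Approximation}
\label{sec:approx}

For approximation, the weights between the main neurons can be taken arbitrarily small. Only their first-order effect survives, so the degrees need not grow and we can use polynomially many layers. What remains is a tiling problem: each layer contributes translates of the set of earlier exponents, and these must cover the exponents of $\Q$. For multilinear polynomials the translates must also stay inside the Boolean cube. We achieve this by ordering the layers along the reflected binary Gray code, which is defined by
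\begin{align*}
    \gamma(0)=0,\qquad\gamma(2^j-1-g)=2^{j-1}+\gamma(g)\quad\text{for }j\ge1\text{ and }g\in[0,2^{j-1}).
\end{align*}
It permutes each interval $[0,2^j)$. Put $D_g=\{\gamma(0),\ldots,\gamma(g-1)\}$.

\begin{lemma}
\label{lma:gray}
For every $L\ge1$, there are integers $o_1,\ldots,o_L\ge0$ such that the sets $o_g+D_g$ partition $[0,L(L+1)/2)$, and no binary carry occurs when $o_g$ is added to a member of $D_g$.
\end{lemma}
\begin{proof}
Let $2^{j-1}\le L<2^j$. For $2^{j-1}<g\le L$, the definition of $\gamma$ shows that $D_g$ and $2^{j-1}+D_{2^j-g}$ partition $[0,2^j)$, and the shift causes no carry. Also $D_{2^{j-1}}=[0,2^{j-1})$. This uses the indices from $2^j-L$ to $L$, and we repeat the procedure on the smaller indices. In the end, the sets are assembled into intervals whose lengths are powers of two. Place these intervals consecutively, starting at $0$, in order of decreasing length. Each then starts at a multiple of its length, so again there is no carry.
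\end{proof}

The next theorem does not require the activation to be a polynomial.

\begin{theorem}
\label{thm:approx}
Let $\sigma:\R\to\R$ be twice continuously differentiable near a point $\eta$ with $\sigma''(\eta)\ne0$. Suppose that $d=1$ or that $\kappa$ is a power of two, and put $n=\kappa^d$. Then there is an $m\le\sqrt{2n}+O(n^{1/3}\log n)$ with the following property. For all compact sets $\mathcal K\subset\Q$ and $K\subset\R^d$ and every $\epsilon>0$, there are networks $h_f$, for $f\in\mathcal K$, with $m$ neurons such that $(f,x)\mapsto h_f(x)$ is continuous and $|h_f(x)-f(x)|<\epsilon$ on $\mathcal K\times K$.
\end{theorem}
\begin{proof}
All limits below are uniform on compact sets of pairs $(f,x)$, and all weights depend continuously on $f$. We begin with three reductions. First,
\begin{align*}
    \frac{2\big(\sigma(\eta+\xi z)-\sigma(\eta)-\xi\sigma'(\eta)z\big)}{\xi^2\sigma''(\eta)}\to z^2\qquad\text{as }\xi\to0,
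\end{align*}
so one neuron simulates one square, and we may assume $\sigma(z)=z^2$. Second, $((B+\xi A)^2-B^2)/(2\xi)\to BA$. Once $B$ and $B^2$ have been computed, each multiplication by $B$ therefore costs a single neuron. Third, it suffices to approximate $Yf$ for all $f\in\Q$, where $Y$ is a fixed monomial. Indeed, $f_\xi(x)=f((x-\one)/\xi)$ belongs to $\Q$, affine changes of the input are free, and
\begin{align*}
    (Yf_\xi)(\one+\xi x)=Y(\one+\xi x)f(x)\to f(x).
\end{align*}

If $d=1$, put $y_j=x^{2^j}$ for $j\ge0$. Otherwise, let $y_0,y_1,\ldots$ list the monomials $x_i^{2^j}$ with $2^j<\kappa$, followed by ones. For an integer $i\ge0$ with binary digits $i_j$, write $\mon i=\prod_jy_j^{i_j}$. The $\mon i$ with $i\in[0,n)$ form a basis of $\Q$, and $\mon i\mon{i'}=\mon{i+i'}$ whenever the addition has no carry. Write $f=\sum_i\alpha_i\mon i$, with $\alpha_i=0$ for $i\ge n$.

Let $s=\Theta(n^{1/6})$ be a power of two and let $L=\lceil\sqrt{2n}/s\rceil$. Take $o_1,\ldots,o_L$ from Lemma~\ref{lma:gray}. For $0\le g\le L$ and $v\in[0,s)$, write $\gamma(g)=s\gamma_1+\gamma_0$ with $\gamma_0\in[0,s)$, and define
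\begin{align*}
    A_{g,v}=\mon v\mon{s(s-1-v)}\mon{s^3\gamma_1},\qquad B_{g,v}=\mon{sv}\mon{s^2\gamma_0},\qquad E_g=\mon{s^2(s-1-\gamma_0)}\mon{s^2o_g},
\end{align*}
the last only for $g\ge1$. With $Y_1=\mon{s(s-1)}$ and $Y_2=\mon{s^2(s-1)}$, we have
\begin{align*}
    A_{g,v}B_{g,v}=Y_1\mon v\mon{s^2\gamma(g)},\qquad E_gB_{g,v}=Y_2\mon{sv}\mon{s^2o_g}.
\end{align*}
Put $Y=Y_1Y_2$. For $g'<g$ and $u,v\in[0,s)$, it follows that
\begin{align}
\label{eq:tile}
    E_gB_{g,v}\cdot A_{g',u}B_{g',u}=Y\mon{i(g,v,g',u)},\qquad i(g,v,g',u)=u+sv+s^2\big(o_g+\gamma(g')\big).
\end{align}
By Lemma~\ref{lma:gray}, these indices run once through $[0,s^2L(L+1)/2)$, which contains $[0,n)$.

For $t\ne0$, compute in order of increasing $g$
\begin{align*}
    Q_{g,v}=B_{g,v}\bigg(A_{g,v}+t\sum_{g'<g}\sum_{u=0}^{s-1}\alpha_{i(g,v,g',u)}Q_{g',u}\bigg),
\end{align*}
and return
\begin{align*}
    \frac1t\sum_{g=1}^LE_g\bigg(\sum_{v=0}^{s-1}Q_{g,v}-Y_1\mon{s^2\gamma(g)}\sum_{v=0}^{s-1}\mon v\bigg)=\sum_{g'<g}\sum_{u,v}\alpha_{i(g,v,g',u)}E_gB_{g,v}Q_{g',u}.
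\end{align*}
As $t\to0$, we have $Q_{g',u}\to A_{g',u}B_{g',u}$, so the output tends to $Yf$ by Eq.~\eqref{eq:tile}.

By the second reduction, the $Q_{g,v}$ cost $(L+1)s\le\sqrt{2n}+2s$ neurons. Since $\gamma(g)<2L$, there are only $O(L+s^2)=O(n^{1/3})$ distinct monomials among the $A_{g,v}$, $B_{g,v}$, $B_{g,v}^2$, $E_g$, $Y_1\mon{s^2\gamma(g)}$, and $\mon v$. Each costs $O(\log n)$ neurons. The left-hand side of the last display needs $O(L)$ further products.
\end{proof}

For product neurons, we use both ports.

\begin{theorem}
\label{thm:approxproduct}
If $\sigma(z_1,z_2)=z_1z_2$, then $\aN_\sigma(1,n)\le\sqrt n+O(n^{3/8}\log n)$.
\end{theorem}
\begin{proof}
Let $s=\Theta(n^{1/8})$ be a multiple of $4$, and put $w=s^3$, $L=\lceil\sqrt n/w\rceil$, and $H=2sLw$. First compute the monomials with degrees in $[H,H+2w)$. For $\ell=1,\ldots,L$, apply Lemma~\ref{lma:layout} with
\begin{align*}
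    M_\ell=\ell w,\qquad\beta_\ell=H+(\ell+1)w,\qquad\pi_1=2H,\qquad\pi_{\ell+1}=\pi_\ell+2wM_\ell.
\end{align*}
Let $Q_{\ell,k}=(x^{a_k}+tU_k')(x^{b_k}+tU_k)$, where $U_k$ and $U_k'$ are fixed linear combinations of the initial monomials and the outputs of earlier layers. As $t\to0$, we have $Q_{\ell,k}\to x^{\beta_\ell+k}$. The limits of $U_k$ and $U_k'$ are therefore arbitrary polynomials supported on $[H,\beta_\ell)$, and
\begin{align*}
    S_\ell=\frac1t\sum_kx^{e_k}\big(Q_{\ell,k}-x^{\beta_\ell+k}\big)\to\sum_k\big(x^{e_k+a_k}\lim U_k+x^{e_k+b_k}\lim U_k'\big).
\end{align*}
By Lemma~\ref{lma:layout}(c), the set $p_i+[H,\beta_\ell)$ contains $H+\pi_\ell+iM_\ell+[0,M_\ell)$. So the limit of $S_\ell$ can be any polynomial supported on $[H+\pi_\ell,H+\pi_{\ell+1})$. Since $\pi_{L+1}-\pi_1=w^2L(L+1)\ge n$, we can approximate $x^{3H}f$ for every $f\in\Q$. The third reduction in the proof of Theorem~\ref{thm:approx} removes the factor $x^{3H}$.

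To compute $S_\ell$, group its terms by $\lfloor k/s\rfloor$. Within a group, $e_k$ is constant, and the subtracted terms sum to a monomial times $1+x+\cdots+x^{s-1}$. By Lemma~\ref{lma:layout}(b), the total cost is $Lw+O(w+L(w/s)\log n)=\sqrt n+O(n^{3/8}\log n)$.
\end{proof}

\section{Necessary and sufficient numbers of neurons}
\label{sec:main}

We now combine the bounds.

\begin{theorem}
\label{thm:main}
Let $\sigma$ be a real polynomial of degree at least two, and let $\times$ denote the product activation.
\begin{itemize}
\item[(a)] For $n=2^d$, we have $N_\sigma(d,2)\ge\frac32\sqrt n-2d-3$ and $\aN_\sigma(d,2)=\sqrt{2n}+O(n^{1/3}\log n)$.
\item[(b)] We have $N_\sigma(1,n)=\sqrt{2n}+\Theta(\sqrt n/\log n)$ and $\aN_\sigma(1,n)=\sqrt{2n}+O(n^{1/3}\log n)$.
\item[(c)] We have $N_\times(1,n)=\sqrt n+\Theta(\sqrt n/\log n)$ and $\aN_\times(1,n)=\sqrt n+O(n^{3/8}\log n)$.
\end{itemize}
The lower bounds for exact representation hold for a generic member of $\Q$, even if complex weights are allowed.
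\end{theorem}
\begin{proof}
The statements about approximation follow from Lemma~\ref{lma:count} and Theorems~\ref{thm:approx} and~\ref{thm:approxproduct}. The exact upper bounds are Theorem~\ref{thm:exact}.

If the members of $\Q$ that are computable with $m$ neurons do not lie in a proper closed subset, then $n=P(m)-\delta(m)$. In case (a), Theorem~\ref{thm:multilinear} gives
\begin{align*}
    n\le\frac{m(m+1)}2+(d+1)(m+1)-\frac{(m-1)^2}{18}\le\frac49(m+2d+3)^2.
\end{align*}
In cases (b) and (c), $P(m)\ge n$ implies $m\ge36r\rho$ for large $n$, where $\rho=\lceil\log_rn\rceil$. Theorem~\ref{thm:general} then gives
\begin{align*}
    n\le\left(\frac q2-\frac1{576r^2\rho}\right)m^2+O(m),
\end{align*}
so $m\ge\sqrt{2n/q}+\Omega(\sqrt n/\log n)$.
\end{proof}

The bounds for exact representation carry over to the squared ReLU and to hard-swish, with equality of functions required on the unit cube. More generally, let $\sigma$ be piecewise polynomial with finitely many pieces and maximal degree two. Scaling the argument of a square into a quadratic piece replaces that square by one $\sigma$-neuron. Conversely, given a $\sigma$-network, shrink the cube, one neuron at a time, to a nonempty open set on which every argument is constant or stays in one piece. On that set each neuron is a linear combination of earlier neurons and at most one square. So a polynomial needs the same number of neurons with $\sigma$ as with $z^2$. Theorem~\ref{thm:approx} applies to these activations directly.

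Finally, we return to the problem of fitting data.

\begin{theorem}
\label{thm:interpolate}
Let $\sigma$ be as in Theorem~\ref{thm:approx}. Then any $n$ distinct points of $\R^d$ with any real labels are interpolated exactly by a network with $\sqrt{2n}+O(n^{1/3}\log n)$ neurons.
\end{theorem}
\begin{proof}
Apply a linear functional that maps the points to distinct numbers $t_1,\ldots,t_n$. Let $y\in\R^n$ be the vector of labels. For $\|z-y\|_\infty\le1$, let $f_z$ be the polynomial of degree less than $n$ with $f_z(t_i)=z_i$. Theorem~\ref{thm:approx} gives networks for which $\Phi(z)=(h_{f_z}(t_i))_{i=1}^n$ is continuous and $\|\Phi(z)-z\|_\infty<1$. By Brouwer's theorem, $z\mapsto y+z-\Phi(z)$ has a fixed point, and there $\Phi(z)=y$.
\end{proof}

For example, with a polynomial activation of degree at least two, $(\sqrt2+o(1))2^{d/2}$ neurons fit any labeling of $\{0,1\}^d$, and the same number approximates its multilinear extension arbitrarily well. For a generic labeling, equaling that extension takes at least $(3/2-o(1))2^{d/2}$ neurons.

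\section{Conclusion}

A polynomial network whose outputs must have low degree cannot make use of all of its weights. The lost fraction is at least a constant for multilinear outputs, and it has order exactly $1/\log n$ in the smallest networks that represent all univariate polynomials of degree $n$. Arbitrarily accurate approximation avoids this loss. The constructions make no attempt to control the size of the weights or numerical stability.

We have not determined the leading constant for exact representation of multilinear polynomials: Theorem~\ref{thm:main} and Lemma~\ref{lma:basic} place the cost between $(3/2-o(1))\sqrt n$ and $O(\sqrt n)$. Lemma~\ref{lma:half} discards only half of the weights on polynomials with separated exponents, and showing that nearly all of them are useless would raise the lower bound. It is also open whether the excess $\sqrt n/\log n$ persists when divisions are allowed.

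\end{document}
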